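# The initial value problem for the Euler and Hamiltonian inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a Hamiltonian be locally Lipschitz and convex in the costate. We show that its partially convexified Euler and Hamiltonian inclusions can have no local solution with given initial data, even for autonomous systems with two state variables. At each initial time the exceptional data form a Lebesgue null set, but for a time-dependent Hamiltonian they can be residual in a disc. There are no exceptional data if the Hamiltonian is autonomous and either has one state variable or is piecewise linear-quadratic.

**Keywords:** Euler inclusion; Hamiltonian inclusion; Initial value problem; Nonconvex differential inclusion; Piecewise linear-quadratic function

## 1. Introduction

The equations of Euler and Hamilton play two roles in the calculus of variations. They are necessary conditions for a minimum, and they are laws of motion: when the Hamiltonian is continuously differentiable, Peano's theorem provides an extremal with any prescribed initial state and costate. Shooting methods and the method of characteristics rely on this second role.

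Nonsmooth analysis has carried the first role very far. Let $H(t,x,p)$ be locally Lipschitz and convex in $p$, and let
$$L(t,x,v):=\sup_{p\in\mathbb R^n}\{\langle p,v\rangle-H(t,x,p)\}$$
be its Lagrangian. Clarke (see [5]) introduced the fully convexified conditions
$$(\dot p,p)\in \operatorname{co}\partial L(t,x,\dot x)\quad\text{a.e.},\tag{1}$$
$$(-\dot p,\dot x)\in \operatorname{co}\partial H(t,x,p)\quad\text{a.e.}\tag{2}$$
Later work, including [8,11,12], led to the sharper, partially convexified conditions
$$\dot p\in \operatorname{co}\{q:(q,p)\in\partial L(t,x,\dot x)\}\quad\text{a.e.},\tag{3}$$
$$\dot p\in \operatorname{co}\{q:(-q,\dot x)\in\partial H(t,x,p)\}\quad\text{a.e.}\tag{4}$$
The dualization theorems of Rockafellar [14], Ioffe [8], and Bessis, Ledyaev and Vinter [3] show that (3) and (4) are the same condition. They therefore single out one nonsmooth notion of extremal, which implies both (1) and (2).

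We ask whether this notion retains the second role. *Does an extremal start from every initial state and costate?*

Inclusion (2) always has local solutions, since it is upper semi-continuous with compact convex values [2]. This answers the question whenever (4) coincides with (2). The closest earlier result we know, Rockafellar's existence theorem for concave-convex Hamiltonians [13], concerns such a case. In general, however, the velocities $(\dot x,\dot p)$ allowed by (4) form a nonconvex set that depends only upper semi-continuously on $(x,p)$. The existence theorem of Bressan, Cellina and Colombo [4] for such inclusions requires cyclical monotonicity, which Hamiltonian fields generally lack. We know of no earlier treatment of the general case.

The answer is negative. We construct an autonomous, globally Lipschitz Hamiltonian with $n=2$ for which none of (1), (3), (4) has a solution from certain initial points, on any time interval. We then examine the extent of the failure. At a fixed initial time, the exceptional points always form a Lebesgue null set. Nevertheless, for a suitable time-dependent Hamiltonian with $n=1$, they contain a dense $G_\delta$ subset of a disc.

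We also prove existence from every initial point for two classes of autonomous Hamiltonians in which the velocity sets can be nonconvex. These are the Hamiltonians with $n=1$, and the piecewise linear-quadratic Hamiltonians in any dimension. In particular, the dimension of the autonomous counterexample is the least possible.

Several ideas come from elsewhere. The counterexample is suggested by the confinement of a particle in a rapidly oscillating field, as in Kapitza's pendulum [10, §30], although we use exact invariant regions in place of averaging. The null set statement is a short application of the superposition principle [1]. The category statement uses a flow that gathers trajectories onto a Cantor set, like the divergence-free flow of Kumar [9]. Here the flow must come from a Hamiltonian convex in $p$, and it must capture *every* trajectory from a generic point. The piecewise linear-quadratic case uses the radial projections of Federer and Fleming [6], together with a passage from rational to analytic solutions used for linear complementarity systems by Heemels, Schumacher and Weiland [7].

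As for notation, $B$ is the open Euclidean unit ball, $\overline B$ is its closure, and $z=(x,p)$. The symbol $\partial$ denotes the limiting subdifferential, always taken with $t$ fixed, and $\partial_pH$ is the subdifferential of the convex function $H(t,x,\cdot)$. Arcs are absolutely continuous, and smooth means $C^\infty$. A set $Z$ is *$\delta$-dense in* $Q$ if every point of $Q$ is at distance less than $\delta$ from $Z$.

Section 2 collects the properties of the inclusion that we need. The theorems are stated in Section 3, and Section 4 contains their proofs.

## 2. Extremals and dead points

Throughout, $H:\mathbb R\times\mathbb R^n\times\mathbb R^n\to\mathbb R$ satisfies:

- **(H1)** $H$ is locally Lipschitz;
- **(H2)** $H(t,x,\cdot)$ is convex for each $(t,x)$.

We put
$$G(t,x,p,v):=\operatorname{co}\{q:(-q,v)\in\partial H(t,x,p)\},$$
and omit $t$ when it is fixed or when $H$ is autonomous.

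**Definition 2.1.** An *extremal* is an arc $(x,p)$ on a nondegenerate interval such that $\dot p\in G(t,x,p,\dot x)$ a.e. A point $z_0$ is *dead at time $t_0$* if, for every $T>0$, no extremal on $[t_0,t_0+T]$ has $z(t_0)=z_0$.

The following facts are known.

**Proposition 2.1.** *Fix $t$.*

*(a) $G(x,p,v)=\operatorname{co}\{q:(q,p)\in\partial L(x,v)\}$.*

*(b) $G$ has closed graph, and $G(x,p,v)\neq\emptyset$ if and only if $v\in\partial_pH(x,p)$. If $H$ has Lipschitz constant $K$ near $(x,p)$, then $|(v,q)|\le K$ for all $q\in G(x,p,v)$.*

*(c) If $H$ is differentiable at $(x,p)$, then $-\nabla_xH(x,p)\in G(x,p,\nabla_pH(x,p))$.*

**Proof.** Since $H$ is continuous, $L$ is epi-continuous [3, Remark 2.1]. One inclusion in (a) is then [3, Theorem 3.1]. The other is [3, Corollary 3.3], with $L$ and $H$ interchanged.

The projection of $\partial H(x,p)$ on the second factor lies in $\partial_pH(x,p)$ by convexity and passage to the limit. It contains that set by [15, Corollary 10.11]. The rest of (b) follows from Carathéodory's theorem, since $\partial H$ has closed graph and is bounded by local Lipschitz constants. For (c), a Fréchet derivative is a limiting subgradient. □

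**Remark 2.1.** If $H$ is differentiable in $p$, or if $\partial H$ is convex-valued, then (4) coincides with (2), and no point is dead. Simple Hamiltonians fall outside these cases. For $H(x,p)=\big|\,p-|x|\,\big|$ we have $L(x,v)=|x|v$ on $|v|\le1$. The velocities $(v,q)$ allowed at the origin form the nonconvex set $\{|q|\le|v|\le1\}$.

Despite this nonconvexity, a fixed point property survives. For autonomous $H$, define the closed set
$$\mathcal G:=\{(z,w): z=(x,p),\ w=(v,q),\ q\in G(x,p,v)\}.$$
Extremals are the arcs with $(z,\dot z)\in\mathcal G$ a.e.

**Proposition 2.2.** *Let $H$ be autonomous, let $S\subset\mathbb R^{2n}$ be a compact cube, and let $\mathcal G_S:=\{(z,w)\in\mathcal G:z\in S\}$. For every continuous $F:\mathcal G_S\to S$ there is $(z,w)\in\mathcal G_S$ with $F(z,w)=z$.*

**Proof.** Let $K>0$ be a Lipschitz constant of $H$ on $S+B$. Put $W:=\{(v,q):|v|,|q|\le K\}$ and $\nu:=1/(4K)$. By Tietze's theorem, $F$ extends to a continuous map $S\times W\to S$.

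We use Minty's parametrization of the graph of $\partial_pH$. Given $(x,p,v,q)\in S\times W$, let $\hat p$ minimize $\nu H(x,\cdot)+\frac12|\cdot-p-\nu v|^2$. Then
$$\hat v:=v+(p-\hat p)/\nu\in\partial_pH(x,\hat p).$$
For $v_0\in\partial_pH(x,p)$, monotonicity gives $|\hat p-p|\le\nu|v-v_0|\le\frac12$. Since the minimizer is unique and bounded, $\hat p$ and $\hat v$ are continuous.

By Proposition 2.1(b), the multifunction
$$(z,w)\mapsto\{F(z,w)\}\times\{\hat v\}\times G(x,\hat p,\hat v)$$
maps $S\times W$ into itself and has closed graph and nonempty convex values. Kakutani's theorem gives a fixed point. At that point $\hat v=v$, hence $\hat p=p$, and the assertion follows. □

## 3. Main theorems

The first theorem shows that Peano's theorem does not extend to the dualized inclusions.

**Theorem 3.1.** *There exist a Lipschitz function $b:\mathbb R^2\to\mathbb R$ and a Cantor set $C\subset\mathbb R$ such that, for the autonomous, globally Lipschitz Hamiltonian*
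$$H(x,p)=|p_1-b(x_2,x_1)|+p_2-x_1,\qquad x,p\in\mathbb R^2,\tag{5}$$
*every point with $x_1\in C$ and $p_1=0$ is dead. Even the fully convexified Euler inclusion (1) has no solution starting at such a point.*

**Remark 3.1.** The Hamiltonian (5) belongs to the control problem with dynamics $\dot x=(u,1)$, $|u|\le1$, and running cost $b(x_2,x_1)u+x_1$. The proof uses only the dynamics, the maximum condition, and the classical adjoint equation at points where the cost is strictly differentiable. It therefore applies also to the normal form of Clarke's maximum principle [5].

**Remark 3.2.** Infinite values of $L$ are not the cause. In (5), replace $|y|$, where $y=p_1-b$, by $\max\{|y|,y^2\}$, and add $(\max\{|p_2|-1,0\})^2$. The new Lagrangian is finite and locally Lipschitz, with quadratic growth in $v$. The points of Theorem 3.1 with $|p_2|<1$ remain dead, because $H$ is unchanged near them.

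Dead points are always rare in the sense of measure.

**Theorem 3.2.** *Assume (H1) and (H2), and fix $t_0$. For almost every $z_0\in\mathbb R^{2n}$ there is an arc on some interval $[t_0,t_0+T]$, starting at $z_0$, such that for a.e. $t$ the function $H(t,\cdot)$ is differentiable at $z(t)$ and*
$$(-\dot p(t),\dot x(t))=\nabla_zH(t,z(t)).$$
*In particular, the points dead at time $t_0$ form a Lebesgue null set. If $H$ is globally Lipschitz, one can take $T=1$.*

**Corollary 3.3.** *For the Hamiltonian (5), the set of extremals on $[0,1]$ is not closed under uniform convergence.*

Indeed, take extremals whose initial points tend to a dead point. They are equi-Lipschitz, so a subsequence converges uniformly to an arc starting at that point.

In the sense of category, dead points can be typical.

**Theorem 3.4.** *There is a time-dependent Hamiltonian with $n=1$, satisfying (H1) and (H2), for which the points dead at time $0$ contain a dense $G_\delta$ subset of the unit disc.*

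For this Hamiltonian, the initial points in the disc that admit an extremal have full measure but form a meagre set.

The last theorem gives existence from every point.

**Theorem 3.5.** *Let $H$ be autonomous and satisfy (H1) and (H2). Suppose that either*

*(a) $n=1$; or*

*(b) $H$ is piecewise linear-quadratic, that is, $\mathbb R^{2n}$ is a finite union of closed convex polyhedra on each of which $H$ is a polynomial of degree at most two.*

*Then no point is dead. In case (b), every point is the initial point of a real-analytic extremal on some interval $[0,T]$.*

**Remark 3.3.** Neither concavity nor subdifferential regularity in $x$ is required. Part (a) fails for $n=2$ by Theorem 3.1, and for time-dependent $H$ by Theorem 3.4. We do not know whether a semialgebraic Hamiltonian can have dead points, or whether the dead points of an autonomous Hamiltonian can be residual in an open set.

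## 4. Proofs of the main results

The counterexamples rest on a force that has time average $1$ at every position and yet confines trajectories to arbitrarily small regions. The first lemma constructs one moving wall of such a region. In the next two lemmas $x$ and $p$ are scalars, and the subscripts $t,x$ denote partial derivatives.

**Lemma 4.1.** *There exist a smooth function $\theta(t,x)$ and a continuous function $\xi:\mathbb R\to(5,8)$ with the following properties. The function $\theta$ is periodic in $t$, has mean zero over a period for each $x$, and vanishes for $x\notin[5,8]$. Moreover, $\Phi:=x^2/2+\theta$ satisfies*
$$\Phi_x>|\Phi_t|\quad\text{for }0<x<\xi(t),\tag{6}$$
$$\Phi_x=\Phi_t=0\ \text{ and }\ \Phi_{xx}\ne\Phi_{tt}\quad\text{for }x=0\text{ and for }x=\xi(t).\tag{7}$$

**Proof.** Let $0<\varepsilon<1$. Choose a smooth $f:\mathbb R\to\mathbb R$, equal to the identity outside $[20,20+\varepsilon]$, and a point $s_0$ in this interval, such that
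$$f'\ge-1,\qquad f'>0\text{ on }(-\infty,s_0),\qquad f'(s_0)=0>f''(s_0).$$
Rescaling one such function gives one for every $\varepsilon$. Choose also a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[17,24]$, vanishes outside $[13,28]$, and has $|\chi'|\le\frac12$. Put
$$m(s):=\frac1{2\pi}\int_0^{2\pi}f\big(s-\chi(s)\sin u\big)\,du .$$
Then $m(s)=s$ outside $[19,22]$. On $[18,23]$, the derivative $m'(s)$ is the mean of $f'(s-\sin u)$. This integrand is at least $-1$, and it equals $1$ unless $\sin u$ lies in an interval of length $\varepsilon$. We can therefore fix $\varepsilon$ so small that $m'>0$ everywhere.

For $x\ge0$ define
$$s(x):=m^{-1}(x^2/2),\qquad \sigma(t,x):=s(x)-\chi(s(x))\sin\omega t,\qquad \Phi:=f\circ\sigma,$$
where $0<\omega<\frac12\min_{[5,8]}s'$. The time average of $\Phi$ is $m(s(x))=x^2/2$. For $x\notin[5,8]$ we have $\Phi=\sigma=x^2/2$, and we extend $\Phi$ by this formula to $x<0$. Thus $\theta:=\Phi-x^2/2$ has the stated mean and support.

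For $x>0$ we have $\sigma_x\ge s'(x)/2>|\sigma_t|$. Let $\xi(t)\in(5,8)$ be the unique solution of $\sigma(t,x)=s_0$. Since $\nabla\Phi=f'(\sigma)\nabla\sigma$, we obtain (6). At $x=\xi(t)$ the gradient vanishes and
$$\Phi_{xx}-\Phi_{tt}=f''(s_0)(\sigma_x^2-\sigma_t^2)<0.$$
At $x=0$, assertion (7) is immediate. □

We now repeat the wall at all scales. The function
$$b_0(t,x):=\theta_t(t,x)-\int_0^t\theta_{xx}(u,x)\,du$$
is smooth and vanishes for $x\notin[5,8]$. It is periodic in $t$ because $\theta$ has mean zero. Put $M:=\sup(|\theta_t|+|\theta_x|)$, and fix $0<\lambda\le1/10$ with $\lambda M<1$.

Starting from $[0,9]$, define *cells* recursively. A cell $[a,a+9\mu]$ has the two children $[a+i\mu,\ a+i\mu+9\lambda\mu]$, $i=1,2$. Its *wall* is $[a+5\mu,a+8\mu]$. The points that belong to cells of every generation form the null Cantor set
$$C=\Big\{\sum_{k\ge0}i_k\lambda^k:\ i_k\in\{1,2\}\Big\}.$$
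The walls are disjoint from each other and from $C$, and they accumulate only at $C$. Summing over all cells, put
$$\Theta(t,x):=\sum\mu^2\,\theta\Big(\frac t\mu,\frac{x-a}\mu\Big),\qquad b(t,x):=\sum\mu\, b_0\Big(\frac t\mu,\frac{x-a}\mu\Big).$$
The summands of $b$ have disjoint supports and a common Lipschitz constant, and so do those of $\nabla\Theta$. Hence $b$ and $\nabla\Theta$ are Lipschitz. They vanish for $x\in C$. For $x\notin C$ they are smooth, and
$$b_t=\Theta_{tt}-\Theta_{xx}.\tag{8}$$

Write $y:=p-b(t,x)$. Call an arc $(x,p)$ a *motion* if, for a.e. $t$,
$$\dot x=\operatorname{sgn}y\ \text{ when }y\ne0,\qquad \dot p=1+b_x(t,x)\dot x\ \text{ when }x\notin C.\tag{9}$$

**Lemma 4.2.** *Let $c\in C$ and $\varepsilon>0$. There is $\delta>0$ such that a motion starting within $\delta$ of $(c,0)$, at any time, remains within $\varepsilon$ of $(c,0)$. In particular, a motion starting at $(c,0)$ is constant.*

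**Proof.** Take a cell $[a,a+9\mu]$ containing $c$, and now put
$$\Phi:=(x-a)^2/2+\Theta,\qquad \xi_\mu(t):=a+\mu\,\xi(t/\mu).$$
The only walls meeting this cell are its own and those of its descendants. On the latter, $x-a\ge\mu$ and $|\Theta_t|+|\Theta_x|\le M\lambda\mu<\mu$. By Lemma 4.1 and scaling, (6) and (7) therefore hold with $a$ and $\xi_\mu(t)$ in place of $0$ and $\xi(t)$.

Define the Lipschitz functions $R_\pm:=\Phi_x\mp(y+\Phi_t)$ and the open set
$$\Omega:=\{(t,x,p):\ a<x<\xi_\mu(t),\ R_+>0,\ R_->0\}.$$
At $(t,c,0)$ we have $R_\pm=c-a\in[\mu,3\mu]$. So all time sections of $\Omega$ contain a fixed disc about $(c,0)$. On $\Omega$ we have $|y|\le(9+M)\mu$ and $|b|\le\mu\sup|b_0|$, so the sections have diameter $O(\mu)$. Since $\mu$ can be taken arbitrarily small, it suffices to show that no motion leaves $\Omega$.

Along a motion, (8) and (9) give, for a.e. $t$ with $x(t)\notin C$,
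$$\dot y=1-b_t=\Phi_{xx}-\Phi_{tt},\qquad \dot R_\pm=(\dot x\mp1)(\Phi_{xx}\mp\Phi_{tx}).\tag{10}$$
On an interval where $\pm y>0$, we have $\dot x=\pm1$, and so $x\notin C$ a.e. Consequently,
$$R_\pm\text{ is constant on every interval where }\pm y>0.\tag{11}$$

Suppose that a motion starts in $\Omega$ and first leaves it at time $t^*$.

If $a<x(t^*)<\xi_\mu(t^*)$, then $R_\pm=0$ at $t^*$ for one choice of sign. For that sign, (6) gives $\pm y=\Phi_x\mp\Phi_t>0$. By (11), $R_\pm$ vanishes just before $t^*$, a contradiction.

Otherwise $x(t^*)$ equals $a$ or $\xi_\mu(t^*)$, neither of which lies in $C$. By (7), $R_\pm=\mp y$ at $t^*$. Both are nonnegative, so $y=R_+=R_-=0$ there. By (7) and (10), $\dot y$ is continuous and nonzero near $t^*$. Hence $y$ has a fixed nonzero sign just before $t^*$, and (11) gives the same contradiction. □

**Proof of Theorem 3.1.** The Lagrangian of (5) is the sum of
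$$\Lambda(x,v):=b(x_2,x_1)v_1+x_1$$
and the indicator function of $V:=[-1,1]\times\{1\}$ in the variable $v$. The function $\Lambda$ is locally Lipschitz, and $\nabla_v\Lambda=(b,0)$ is continuous. By the sum rule, a solution of (1) satisfies, a.e.,

(i) $\dot x\in V$, and $p-(b,0)$ is normal to $V$ at $\dot x$;

(ii) $\dot p=\nabla_x\Lambda(x,\dot x)$ whenever $\Lambda$ is strictly differentiable at $(x,\dot x)$.

Since $\dot x_2=1$, we may shift time so that $x_2(t)=t$. The function $\Lambda$ is smooth where $x_1\notin C$, so (i) and (ii) show that $(x_1,p_1)$ is a motion. If it starts at $(c,0)$ with $c\in C$, it is constant by Lemma 4.2.

Along this arc, both Lipschitz factors of $b(x_2,x_1)v_1$ vanish. Their product is therefore strictly differentiable there, with derivative zero. Now (ii) gives $\dot p_1=1$ a.e., contradicting $p_1\equiv0$. Thus (1) has no solution from such a point. By Proposition 2.1(a), every extremal solves (1). □

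**Proof of Theorem 3.2.** We use the stationary case of the superposition principle [1, Theorem 8.2.1]:

*Let $X$ be a bounded Borel vector field on $[t_0,t_0+1]\times\mathbb R^d$. Let $\mu$ be a probability measure with $\operatorname{div}(X(t,\cdot)\mu)=0$ in the sense of distributions for every $t$. Then there is a probability measure on continuous paths, concentrated on absolutely continuous solutions of $\dot z=X(t,z)$, under which each $z(t)$ has law $\mu$.*

Fix $R>0$. Multiply $H$ by a smooth function of $z$ that equals $1$ on $RB$ and has compact support in $(R+1)B$. Call the product $\tilde H$. Put $X:=(\nabla_p\tilde H,-\nabla_x\tilde H)$ where $\tilde H(t,\cdot)$ is differentiable, and $X:=0$ elsewhere. This field is bounded, Borel, divergence-free, and supported in $(R+1)B$. The principle therefore applies to normalized Lebesgue measure $\mu$ on that ball.

By the theorems of Rademacher and Fubini, almost every path lies at points of differentiability for a.e. $t$. Take a $\sigma$-compact set of such solutions having full measure. Their initial points form a $\sigma$-compact set of full $\mu$-measure.

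Each of these paths that starts in $RB$ has the required properties until it leaves $RB$. It is an extremal by Proposition 2.1(c). If $H$ has Lipschitz constant $K$, paths starting in $(R-K)B$ stay in $RB$ for a unit time. Letting $R$ run through the positive integers completes the proof. □

To prove Theorem 3.4, we shall drive generic initial points into small copies of the preceding trap, at a sequence of times decreasing to $0$.

A *tile* is a set $(a+\mu C)\times\{\bar p\}$, where $a,\bar p\in\mathbb R$ and $\mu$ is a power of $\lambda$. Its *base* is $[a,a+9\mu]$. A *mosaic* is a finite union of tiles with disjoint bases. Every point of a tile lies in arbitrarily small subtiles. If $z^*$ is the leftmost point of a tile $T$, then
$$\lambda(T-z^*)\subset T-z^*.\tag{12}$$

Given a mosaic $Z$ with tiles $(a_i+\mu_iC)\times\{\bar p_i\}$, choose a smooth, compactly supported $\gamma$ that equals $\bar p_i$ near the $i$th base. Define the Lipschitz Hamiltonian
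$$h_Z(t,x,p):=\Big|p-\gamma(x)-\sum_i\mu_i\,b\Big(\frac t{\mu_i},\frac{x-a_i}{\mu_i}\Big)\Big|-x .$$
Near each tile, this is a translated and rescaled copy of $|p-b(t,x)|-x$, up to a constant. The proof of Theorem 3.1 applies to the latter Hamiltonian with $t$ in place of $x_2$: its extremals are motions, and none starts in $C\times\{0\}$. Together with Lemma 4.2, this gives:

- **(T1)** No extremal of $h_Z$ starts in $Z$.
- **(T2)** An extremal of $h_Z$ stays within any prescribed distance of a point $z\in Z$ if it starts sufficiently close to $z$.

Between traps we use *kicks* $K_\phi(x,p):=(x,p+\phi(x))$ and *drifts* $D(x,p):=(x+\tau(p-p^*),p)$. They are the time-one maps of the Hamiltonians
$$-\int_0^x\phi(u)\,du\qquad\text{and}\qquad\tfrac\tau2(p-p^*)^2,\tag{13}$$
which are convex in $p$ when $\tau>0$. The essential point of the next lemma is that $N$ does not depend on $\delta'$.

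**Lemma 4.3.** *Let $0<\tau\le1$, let $Q$ be a closed disc, and let $Z$ be a mosaic. Let $z^*=(x^*,p^*)$ be the leftmost point of a tile $T\subset Z$. Suppose that $Z$ is $(\tau^2/5)$-dense in $D^3(Q)$. Then there is $N\ge1$ with the following property.*

*For every $\delta'>0$, there are a mosaic $Z'$ that is $\delta'$-dense in $Q$, and smooth functions $\phi_0,\dots,\phi_3$ with $|\phi_j|\le\tau$, such that*
$$\Psi:=K_{\phi_3}DK_{\phi_2}DK_{\phi_1}DK_{\phi_0}$$
*satisfies $\Psi(Z')\subset Z$ and $|\Psi(z)-z^*|\le N|z-z^*|$ for all $z$.*

**Proof.** Translate so that $z^*=0$, and put $\delta:=\tau^2/5$. A *chain* is a sequence of reals $x_{-1},\dots,x_4$. Its initial point is $(x_0,(x_0-x_{-1})/\tau)$, its final point is $(x_3,(x_4-x_3)/\tau)$, and its impulses are
$$u_j:=(x_{j+1}-2x_j+x_{j-1})/\tau,\qquad 0\le j\le3 .$$
If $\phi_j(x_j)=u_j$ for all $j$, then $\Psi$ sends the initial point to the final point. For $\kappa>0$, call the chain *$\kappa$-good* if $x_1x_2x_3\neq0$, and if $|u_j|<\tau$ and $|u_j|\le\kappa|x_j|$ for all $j$.

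*Step 1.* Let $z=(x,p)\ne0$. Let $z'$ have nonzero first coordinate and satisfy $|z'-D^3z|<\delta$. We claim that, for some $\kappa$, every point near $z$ is joined to $z'$ by a $\kappa$-good chain.

Write $x_j=x+j\tau p+e_j$. The endpoints $z,z'$ prescribe $e_{-1}=e_0=0$, and values $e_3,e_4$ with $|e_3|<\delta$ and $|e_4|<2\delta$. Take $e_1=0$ if $x+\tau p\ne0$. Otherwise $x\neq0$, and we take $e_1=\delta/2$. Choose $e_2\in\{0,\delta/2\}$ so that $x_2\ne0$.

Then $|u_j|<5\delta/\tau=\tau$, and $u_0=0$ if $x_0=0$. For nearby initial points, keep $u_0,x_2,x_3,x_4$ unchanged. The claim follows by continuity.

*Step 2.* Choose $r>0$ so that $|D^3z|<\delta/2$ for $|z|\le r$. The tile $T$ contains nonzero points of norm less than $\delta/2$. By Step 1 and compactness, all points with $\lambda r\le|z|\le r$ are joined to $T$ by $\kappa$-good chains, for a single $\kappa$. Multiplying these chains by powers of $\lambda$ and using (12), we obtain the same for $0<|z|\le r$.

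Step 1 and compactness also apply to $Q\setminus rB$, with final points in $Z$. These final points can be chosen with nonzero first coordinate, because tiles are horizontal and have no isolated points. Thus one $\kappa$ serves for all of $Q\setminus\{0\}$. Put $N:=8(1+2\kappa)^4$.

*Step 3.* Choose finitely many of these chains, all with $x_0\ne0$, whose initial points are $(\delta'/2)$-dense in $Q$. They satisfy the strict inequalities $|u_j|<\min\{\tau,2\kappa|x_j|\}$.

Perturb $x_0,x_1,x_2$ slightly, and move each final point slightly within its tile. We can keep the strict inequalities and $\delta'$-density, while arranging that for each $j\in\{0,1,2,3\}$ different chains have different values of $x_j$. There are then smooth functions $\phi_j$ such that
$$|\phi_j(x)|\le\min\{\tau,2\kappa|x|\},$$
and such that $\phi_j=u_j$ near $x_j$ for each chain. This bound gives $|\Psi(z)|\le N|z|$.

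The map $\Psi$ acts as a translation on a short horizontal segment about each initial point. For each chain, pull back a small tile in $Z$ containing its final point. If these tiles are small enough, their preimages are tiles with disjoint bases. Their union is the required $Z'$. □

**Proof of Theorem 3.4.** Fix a smooth $\alpha:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $\alpha'>0$ on $(0,1)$. To *run* a Hamiltonian $g$ on $[s,s+l]$ means to set there
$$H(t,z):=A'(t)\,g(A(t),z),\qquad A(t):=\alpha((t-s)/l).$$
On this interval, the extremals of $H$ are time changes of the extremals of $g$ on $[0,1]$.

Put $H=0$ for $t\le0$ and for $t\ge\frac12$. For $k\ge1$, divide the *stage* $[2^{-k-1},2^{-k}]$ into eight equal parts. Denote the last part by $[s_k,2^{-k}]$. We construct the stages in the order $k=1,2,\dots$, that is, backwards in time.

Let $Q_k:=(1+2^{-k})\overline B$, and let $(\zeta_k)$ be a dense sequence in $B$. Start with $\tau_1:=1/100$ and any mosaic $Z_1$ that is $(\tau_1^2/5)$-dense in $Q_1$.

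Suppose that we have $\tau_k\le100^{-k}$ and a mosaic $Z_k$ that is $(\tau_k^2/5)$-dense in $Q_k$. Suppose also that, for each $j<k$, the first seven parts of stage $j$ produce a smooth map $\Psi_j$ with $\Psi_j(Z_{j+1})\subset Z_j$. Make the following choices in order.

1. On $[s_k,2^{-k}]$, run $g(s,z):=\varepsilon_kh_{Z_k}(\varepsilon_ks,z)$. Take $\varepsilon_k>0$ so small that $|g(0,0)|$ and the Lipschitz constant of $g$ are at most $\tau_k$.

2. Choose the leftmost point $z_k^*$ of some tile contained in $Z_k$, with $|z_k^*-\zeta_k|<\tau_k$.

3. Choose $\rho_k\in(0,1)$ such that, for every $j\le k$ and every extremal defined on an interval containing $[s_k,s_j]$,
$$|z(s_k)-z_k^*|<\rho_k\quad\Longrightarrow\quad\operatorname{dist}(z(s_j),Z_j)<1/k.\tag{14}$$
This is possible by (T2) and the continuity of the finitely many maps $\Psi_j$.

4. Apply Lemma 4.3 to $\tau_k$, $Q_{k+1}$, $Z_k$ and $z_k^*$. Its hypothesis holds because $D^3$ moves points of $Q_{k+1}$ by at most $9\tau_k$, so that $D^3(Q_{k+1})\subset Q_k$. With the resulting constant $N_k$, put
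$$r_k:=\rho_k/(2N_k),\qquad \tau_{k+1}:=\min\{\tau_k,r_k\}/100 .$$

5. Take $\delta':=\tau_{k+1}^2/5$ in that lemma, obtaining $Z_{k+1}$ and $\Psi_k$. On the first seven parts of the stage, run the Hamiltonians (13) that generate $\Psi_k$.

The resulting $H$ is convex in $p$. On $[0,1]\times R\overline B$, each $g$ used in stage $k$ has supremum and Lipschitz constant $O(\tau_k)$, with implied constants depending only on $R$. On each part of that stage, $H$ therefore has supremum and Lipschitz constant $O(4^k\tau_k)$ for $|z|\le R$. It also vanishes at both ends of each part. Since $4^k\tau_k\to0$, hypothesis (H1) holds.

While an extremal stays in $3\overline B$, it travels at most $5\tau_k$ in each part of stage $k$. It therefore travels at most $41\tau_k$ during $[0,2^{-k}]$. In particular, extremals starting in $2B$ at time $0$ never leave $3B$.

Let $O_k:=z_k^*+r_kB\subset2B$. If an extremal starts in $O_k$ at time $0$ and exists up to time $s_k$, then
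$$|z(2^{-k-1})-z_k^*|<r_k+41\tau_{k+1}<2r_k,\qquad\text{hence}\qquad |z(s_k)-z_k^*|<\rho_k.\tag{15}$$

Since $|z_k^*-\zeta_k|\to0$, Baire's theorem shows that
$$E:=B\cap\bigcap_{m\ge1}\bigcup_{k\ge m}O_k$$
is a dense $G_\delta$ subset of $B$. Suppose that an extremal on $[0,T]$ starts in $E$, and fix $j$ with $2^{-j}\le T$. By (14) and (15), $\operatorname{dist}(z(s_j),Z_j)<1/k$ for infinitely many $k$. Thus $z(s_j)\in Z_j$. The restriction of the extremal to $[s_j,2^{-j}]$ now contradicts (T1). □

We turn to existence. When $n=1$, extremals can be obtained from level curves of $H$.

**Lemma 4.4.** *Let $n=1$ and let $H$ be autonomous. Let $\pi$ be continuous on an open interval, with $H(x,\pi(x))=0$ and $\partial_pH(x,\pi(x))\subset(0,\infty)$ throughout. Then the graph of $\pi$ is traced by a locally Lipschitz solution of (4), defined on a possibly unbounded open interval, with $\dot x>0$ a.e.*

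**Proof.** Near each point of the graph, $H$ increases in $p$ at a rate bounded away from zero. So $\pi$ is locally Lipschitz, and $\{H\le0\}$ coincides locally with its hypograph.

Where $\pi'(x)$ exists, $(-\pi'(x),1)$ is a Fréchet normal to this set. Also $0\notin\partial H(x,\pi(x))$, by Proposition 2.1(b). At such a point, normals to the sublevel set are nonnegative multiples of limiting subgradients [15, Proposition 10.3]. Hence
$$(-v\pi'(x),v)\in\partial H(x,\pi(x))\quad\text{for some }v>0.$$
Let $v(x)$ be the least such number. This function is measurable, and locally bounded away from $0$ and $\infty$. The inverse $x(t)$ of a primitive of $1/v$ is locally bi-Lipschitz and solves $\dot x=v(x)$ a.e. Then $(x(t),\pi(x(t)))$ solves (4). □

**Proof of Theorem 3.5(a).** After a translation and the addition of a constant, the initial point is the origin and $H(0,0)=0$. We may also replace $H(z)$ by $H(-z)$, which changes the signs of all extremals.

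Suppose first that $0\notin\partial_pH(0,0)$. We may assume that this interval lies in $(0,\infty)$. Then $H=0$ defines a continuous function $p=\pi(x)$ near $0$, with $\pi(0)=0$, and Lemma 4.4 applies.

Now let $0\in\partial_pH(0,0)$, so that $G(0,0,0)$ is a nonempty compact interval. If it contains $0$, the constant arc is an extremal. Otherwise we may assume that it lies in $(0,\infty)$. By Proposition 2.1(b), there is $c>0$ such that
$$q\ge c\quad\text{whenever }q\in G(x,p,v)\text{ and }|x|,|p|,|v|\le c.\tag{16}$$
Let $K$ be a Lipschitz constant of $H$ near $[-c,c]^2$.

Suppose that $H(0,\cdot)$ vanishes on some $[0,\delta]$ with $0<\delta\le c$. There, $g(p):=\max G(0,p,0)$ is a Borel function with values in $[c,K]$. Solving $\dot p=g(p)$ by quadrature, with $x\equiv0$, gives an extremal.

By convexity, the remaining case is that $H(0,p)>0$ for all $p>0$. Consider the locally Lipschitz function
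$$e(x):=\min_{|p|\le c}\{H(x,p)+c|p|\},$$
and let $p_x$ be a minimizer. At $x=0$ the only minimizer is $0$. Thus $e(0)=0$, and $p_x\to0$ as $x\to0$.

If $x$ is small and $e'(x)$ exists, then $(e'(x),0)$ is a Fréchet subgradient of $H+c|p|$ at $(x,p_x)$. The sum rule gives $(e'(x),v)\in\partial H(x,p_x)$ for some $|v|\le c$. By (16), $e'(x)\le-c$. Hence $H(x,p_x)\le-cx<0$ for small $x>0$.

For each fixed $\varepsilon>0$, we also have $H(x,\varepsilon)>0$ when $x$ is small. So, for $x$ in some interval $(0,\delta)$, the convex function $H(x,\cdot)$ has a largest zero $\pi(x)>p_x$, and $\pi(x)\to0$ as $x\downarrow0$. Its subgradients at this zero are positive, which also implies that $\pi$ is continuous. Reduce $\delta$ so that the graph of $\pi$ lies in $[-c,c]^2$.

Lemma 4.4 gives a solution on an interval $(t_-,t_+)$ that tends to the origin as $t\downarrow t_-$. Along it,
$$\dot p+(1+K/c)\,\dot x\ge c\quad\text{a.e.}$$
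This follows from (16) when $0<\dot x\le c$, and from $|\dot p|\le K$ when $\dot x>c$. Since the solution is bounded, $t_-$ is finite. Its speed is at most $K$, so it extends to an extremal starting at the origin at time $t_-$. □

**Proof of Theorem 3.5(b).** Again let the initial point be the origin.

*Step 1: $\mathcal G$ lies in finitely many affine subspaces of dimension $2n$.*

The hyperplanes defining the given polyhedra partition $\mathbb R^{2n}$ into finitely many relatively open convex faces. On the closure of each face $Y$, the function $H$ agrees with a polynomial $H_Y$ of degree at most two.

Let $z\in Y$. By the gradient formula [5, Theorem 2.5.1], $\operatorname{co}\partial H(z)$ is the convex hull of the vectors $\nabla H_{Y'}(z)$, where $Y'$ ranges over the full-dimensional faces whose closures contain $Y$. Each such $H_{Y'}$ agrees with $H_Y$ on $Y$. So the part of the graph of $\operatorname{co}\partial H$ over $Y$ lies in
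$$\{(z,\zeta):\ z\in\operatorname{aff}Y,\ \ \zeta-\nabla H_Y(z)\perp Y-Y\}.$$
This affine space has dimension $2n$. Since $q\in G(z,v)$ implies $(-q,v)\in\operatorname{co}\partial H(z)$, the claim follows.

*Step 2: some simplex $\Sigma\subset\mathcal G$ contains points $(\tau_iw^i,w^i)$ with $\tau_i\downarrow0$.*

Let $S:=[-1,1]^{2n}$. By Step 1, the compact set $\mathcal G_S$ lies in a finite union $P$ of polytopes of dimension at most $2n$. Triangulate $P$ with simplices of diameter at most $\frac12$. Let $P_1$ be the union of the $2n$-simplices contained in $\mathcal G$, and let $P_0$ be the union of all simplices of lower dimension.

Since $\mathcal G$ is closed, each remaining $2n$-simplex has a relative interior point outside $\mathcal G$. In each of these simplices, project radially from that point onto the boundary. Together with the identity on $P_0\cup P_1$, this defines a continuous map
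$$r=(r_1,r_2):\mathcal G_S\to P_0\cup P_1$$
that moves points by at most $\frac12$.

Take $\tau>0$ so small that $\tau|w|\le\frac14$ on $P$, and take $a\in\mathbb R^{2n}$ with $|a|\le\frac14$. The map
$$F(z,w):=z-r_1(z,w)+\tau r_2(z,w)+a$$
has values in $S$. Proposition 2.2 gives a point at which $r_1-\tau r_2=a$. Thus the image of $P_0\cup P_1$ under $(z,w)\mapsto z-\tau w$ contains $\frac14\overline B$.

The image of $P_0$ is Lebesgue null, and the image of $P_1$ is compact. The latter therefore contains $0$. This holds for all small $\tau$, and there are only finitely many simplices, so the claim follows.

*Step 3: $\Sigma$ carries an analytic extremal.*

Write $\Sigma=\{(z,w):A_1z+A_2w\le d\}$, with inequalities understood componentwise. The polytopes
$$\{w:(\tau_iA_1+A_2)w\le d\}$$
are nonempty and uniformly bounded. Choose a vertex of each. Along a subsequence, these vertices are determined by the same $2n$ linearly independent rows. By Cramer's rule, they are the values $w(\tau_i)$ of one rational vector function $w(\tau)$.

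This function is bounded along $(\tau_i)$, so it has no pole at $0$. Write $w(\tau)=\sum_{k\ge0}w_k\tau^k$ near $0$. Then
$$d-(\tau A_1+A_2)w(\tau)=\sum_{k\ge0}d_k\tau^k,\tag{17}$$
where $d_0=d-A_2w_0$ and $d_k=-A_1w_{k-1}-A_2w_k$ for $k\ge1$. Each component of (17) is nonnegative along $(\tau_i)$. Hence it either vanishes identically or has a positive first nonzero coefficient.

The coefficients $w_k$ grow at most geometrically, so
$$z(t):=\sum_{k\ge0}w_k\frac{t^{k+1}}{(k+1)!}$$
is entire. It satisfies $z(0)=0$ and
$$d-A_1z(t)-A_2\dot z(t)=\sum_{k\ge0}d_k\frac{t^k}{k!}.$$
The coefficients on the right have the same signs as those in (17). Every component is therefore nonnegative for all small $t\ge0$. So $(z(t),\dot z(t))\in\Sigma\subset\mathcal G$ on some interval $[0,T]$, and $z$ is the required extremal. □
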